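# Wasserstein Stability of Noisy Persistence Diagrams: the Critical Order Is Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far apart the persistence diagrams of two noisy observations of the same object can be. Consider a filtration of an arbitrary finite complex built from $n$ independent values in $[0,R]$ by taking maxima or minima. Assume that each value affects a bounded number of cells and has a unimodal density on an interval of length at most $\sigma$. For every $p\in[3,\infty)$, we prove that two independent diagrams satisfy $\mathbb E\,d_p^p\le C\sigma^{p-2}R^2$, with $C$ independent of $n$. The order $3$ cannot be lowered, even for time series with uniform noise. For $1\le p\le3$, the worst case of $\mathbb E\,d_p^p$ has exact order $n^{1-p/3}$, and the same holds for the projected Sliced Wasserstein distance $\mathrm{SW}_p$. The reflected distance is more robust: the worst case of $\mathbb E\,\mathrm{RW}_1$ has exact order $\sqrt{n\log n}$, against $n^{2/3}$ for $\mathbb E\,\mathrm{SW}_1$. Finally, for two independent samples from a density bounded above and below on a convex body of any dimension $m\ge3$, the distance $d_3$ between the Čech or Vietoris–Rips diagrams tends to zero.

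## 1 Introduction

A distance between persistence diagrams is useful for classification only if repeated observations of one object stay close. The bottleneck distance has this property [CEH], but it records only the largest displacement. The distances $d_p$ with $p<\infty$, and the kernels derived from them, take every point into account, including the many points created by noise.

Uribe Castañeda and Petrache [UP] study four families of such distances: $d_p$, a reflected variant $d_p^r$, the order-$p$ version $\mathrm{SW}_p$ of the distance of Carrière, Cuturi and Oudot [CCO], and its reflected variant $\mathrm{RW}_p$. Their theory favors $p=1$ and gives $\mathrm{SW}_1$ and $\mathrm{RW}_1$ the same guarantees. In their nearest-neighbor experiment, however, $\mathrm{RW}_1$ does better than $\mathrm{SW}_1$, and order $2$ does better than both. This raises the question of which orders, and which distances, withstand noise as the size of the data grows.

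The existing stability theorems do not settle it. If $n$ values, each affecting boundedly many cells, are perturbed by at most $\sigma$, the cellular stability theorem of Skraba and Turner [ST] gives $d_p^p\lesssim n\sigma^p$. The theorem of [CEHM] needs Lipschitz functions and an order at least the dimension of the domain. For samples of a generic $m$-dimensional manifold, the Čech diagrams in degrees below $m$ converge in $d_p$ to those of the manifold exactly when $p>m$ [ACD]. The laws of large numbers of [HST, DP, HK] concern particular models and normalized diagrams.

A noisy diagram is in general far from the noiseless one, because noise can create order $n$ points of persistence comparable to $\sigma$. We therefore compare two noisy diagrams with each other, and show that their noise cancels. For independent uniform points in a square, the matching theorem of [AKT] would suggest the critical order $2$. For persistence diagrams it is $3$.

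### Contributions

Items (1)–(3) concern the noisy filtrations of Definition 2.2: the inputs are independent, have bounded unimodal noise, and each affects at most $\Lambda$ cells.

1. **Stability independent of the size.** For $p\in[3,\infty)$, all four distances satisfy $\mathbb E\,d^p\le C(p,\Lambda)\,\sigma^{p-2}R^2$, in every degree and with no regularity of the signal (Theorem 3.1).

2. **The order $3$ is critical.** For $1\le p\le3$, the worst case of $\mathbb E\,d^p$ has exact order $n^{1-p/3}$ for $d=d_p,d_p^r,\mathrm{SW}_p$ (Theorems 3.1 and 4.1). For $p<3$, the quantity $\mathbb E\,d_p^p$ is unbounded already for time series (Theorem 4.2).

3. **Reflection reduces noise.** The worst case of $\mathbb E\,\mathrm{RW}_1$ has exact order $\sqrt{n\log n}$ (Theorem 5.1). This separates, by a power of $n$, the two distances that give positive definite kernels in [UP].

4. **Point clouds.** For two independent $n$-samples from a density bounded above and below on a convex body in $\mathbb R^m$, $m\ge3$, the Čech or Vietoris–Rips diagrams of degree $k$ satisfy $\mathbb E\,d_3^3\lesssim n^{-1/m}(\log n)^{k+2}$ (Theorem 3.2).

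**Organization of the paper.** Section 2 describes the models. Section 3 proves the upper bounds, and Section 4 shows that they are sharp. Section 5 treats $\mathrm{RW}_1$.

## 2 Preliminaries

This section fixes notation and records how a diagram moves when one input changes. We write $\nu(\varphi)=\int\varphi\,d\nu$ and identify a diagram with its counting measure. The norm $|\cdot|$ is Euclidean, $B(z,r)$ is a closed ball, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The $p$-Wasserstein distance between measures of equal mass on $\mathbb R^2$ is $\mathcal W_p$.

### 2.1 Distances between diagrams

The distance $d_p(A,B)$ is the least $\ell^p$ cost of a matching in which points may be sent to the diagonal, with ground norm $\|\cdot\|_\infty$. Let $\pi_\Delta$ and $r_\Delta$ be the projection onto and the reflection across the diagonal, and let $\pi_\theta(b,d)=b\cos\theta+d\sin\theta$.

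Following [UP], $d_p^r(A,B)$ is the least $\ell^p$ cost of a bijection from $A\cup r_\Delta B$ to $B\cup r_\Delta A$, and

$$\mathrm{SW}_p(A,B)^p=\frac1\pi\int_{-\pi/2}^{\pi/2}\mathcal W_p^p\big(\pi_\theta(A\cup\pi_\Delta B),\,\pi_\theta(B\cup\pi_\Delta A)\big)\,d\theta .$$

The distance $\mathrm{RW}_p$ is defined in the same way, with $r_\Delta$ in place of $\pi_\Delta$.

We use two results of [UP]. First, by [UP, Theorems 3.6, 5.1 and 5.2], for finite diagrams of any cardinality,

$$d_p\le d_p^r\le2d_p,\qquad \mathrm{SW}_p\le2d_p,\qquad \mathrm{RW}_p\le3d_p. \tag{1}$$

Second, let $H_{\theta,t}=\{\pi_\theta\le t\}$. By [UP, Lemma 3.10],

$$\mathrm{SW}_1(A,B)=\frac1\pi\iint\big|(A-B)(H_{\theta,t})-(\pi_\Delta A-\pi_\Delta B)(H_{\theta,t})\big|\,dt\,d\theta, \tag{2}$$

and the same formula holds for $\mathrm{RW}_1$ with $r_\Delta$. In particular, both satisfy the triangle inequality.

### 2.2 Random filtrations

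Fix a coefficient field, a finite CW complex $K$ and a degree $k\ge0$. A function $f$ on the cells is *monotone* if its sublevel sets are subcomplexes. Its *diagram* is the finite part of its persistence diagram in degree $k$.

Consider a total order of the cells in which faces come before cofaces. The persistence algorithm produces $N=\operatorname{rank}\partial_{k+1}$ disjoint pairs $(c,c')$, each consisting of a $k$-cell and a $(k+1)$-cell. Let $I$ be a final segment of the $k$-cells and $J$ an initial segment of the $(k+1)$-cells. The pairing lemma of [CEM] states that

$$\#\{\text{pairs in }I\times J\}=\operatorname{rank}\partial_{k+1}[I,J]. \tag{3}$$

**Definition 2.1 (Verbose diagram, cf. [UZ]).** For monotone $f$, choose such an order along which $f$ is nondecreasing, and set $V(f)=\sum_{(c,c')}\delta_{(f(c),f(c'))}$.

By (3), this measure does not depend on the order chosen. It has mass $N$ and consists of the diagram of $f$ together with some points of the diagonal. An optimal coupling of two verbose diagrams may be taken to be a bijection. Hence the diagrams $A,B$ of $f,g$ satisfy

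$$d_p(A,B)\le\mathcal W_p(V(f),V(g)). \tag{4}$$

**Definition 2.2 (Noisy filtration).** Let $0<\sigma\le R$ and $\Lambda\ge1$. A *noisy filtration of type* $(n,\Lambda,\sigma,R)$ consists of the following data.

1. Independent variables $X_1,\dots,X_n$, where $X_i$ has a unimodal density on a closed interval $U_i\subseteq[0,R]$ of length at most $\sigma$.
2. Monotone functions $f_x$ on $K$, for $x\in\prod_iU_i$. For each cell $c$, the function $f_x(c)$ is either $\max_{i\in I(c)}x_i$ or $\min_{i\in I(c)}x_i$, for a nonempty set $I(c)$. Each $i$ belongs to at most $\Lambda$ of these sets.

Here *unimodal* means nondecreasing to the left of some point and nonincreasing to its right. The main example is an arbitrary signal plus independent noise on the vertices of a graph, mesh or image, with the lower-star filtration. For an $m$-dimensional image, one can take $\Lambda=3^m$. In all cases $N\le\Lambda n$.

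The next definition also covers point clouds. Throughout, $X'$ is an independent copy of $X$, and $x_{-i}=(x_j)_{j\ne i}$.

**Definition 2.3 (Admissible family).** Let $X_1,\dots,X_n$ be independent, with densities on convex bodies $U_i\subset\mathbb R^m$. Let $f_x:K\to[0,R]$ be monotone for each $x\in U=\prod_i U_i$. The family is *admissible* if there are $\tau>0$ and measurable functions $\Lambda_i(x_{-i})$ with the following properties.

- **(A1)** For each $i$ and each Borel function $g\ge0$, we have $\mathbb E\int_{[X_i',X_i]}g\,ds\le\tau\,\mathbb E\,g(X_i)$, where $ds$ is arc length.
- **(A2)** For each cell $c$, we have $|f_x(c)-f_y(c)|\le\max_i|x_i-y_i|$.
- **(A3)** Let $x_i$ range over a segment of $U_i$, with $x_{-i}$ fixed. For almost every $t$, at most $\Lambda_i(x_{-i})$ pairs $(c,x_i)$ with $\dim c\in\{k,k+1\}$ satisfy $f_x(c)=t$.

Condition (A1) is a segment inequality in the sense of [CC]. It implies that a set which is null for the law of $X$ almost surely meets the segment $[X_i',X_i]\times\{X_{-i}\}$ in zero length. Null sets can therefore be ignored in integrals along this segment.

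Write $V_x=V(f_x)$, and choose an order for each $x$ measurably. Let $\Xi=(\Xi_1,\Xi_2)$ be a continuous vector field on $\mathbb R^2$. Summing over the pairs at $x$, with $z=(f_x(c),f_x(c'))$, define almost everywhere

$$\omega_i=\sum_{(c,c')}\big(|\nabla_if_x(c)|+|\nabla_if_x(c')|\big)\delta_z,\qquad v_i[\Xi]=\sum_{(c,c')}\big(\Xi_1(z)\nabla_if_x(c)+\Xi_2(z)\nabla_if_x(c')\big).$$

The following lemma is a differential form of the argument in [CEM, ST].

**Lemma 2.4 (Motion of the diagram).** For an admissible family, the following hold.

1. Almost everywhere, $|v_i[\Xi]|\le\omega_i(|\Xi|)$ and $\sum_i\omega_i\le2V_x$.
2. For smooth $\varphi$, the function $x\mapsto V_x(\varphi)$ is Lipschitz, and $\nabla_iV_x(\varphi)=v_i[\nabla\varphi]$ almost everywhere.
3. Each atom of $V_x$ is within $\ell^\infty$ distance $\max_i|x_i-y_i|$ of an atom of $V_y$.
4. If $\Xi$ is supported in a disc of radius $r$, then almost surely
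$$\Big|\int_{[X_i',X_i]}v_i[\Xi]\cdot dx_i\Big|\le4r\,\Lambda_i(X_{-i})\sup|\Xi| .$$

*Proof.* By (A2), we have $\sum_i|\nabla_if_x(c)|\le1$ almost everywhere, which gives (1).

For each order, the set of $x$ for which $f_x$ is nondecreasing along that order is closed. These finitely many sets cover $U$, and on each of them $V_x$ is given by a fixed list of pairs. A function that is $L$-Lipschitz on each member of a finite closed cover of a convex set is $L$-Lipschitz on the whole set. Apply this to $V_x(\varphi)$, and to the $\ell^\infty$ distance from a fixed point to the support of $V_x$. This gives (3) and the first part of (2). The gradient formula follows because two Lipschitz functions have the same gradient almost everywhere on the set where they agree.

For (4), a cell contributes only while its value lies in one of the two coordinate projections of the disc. These have total length at most $4r$. Each cell is in at most one pair, so the one-dimensional area formula and (A3) give the bound. ∎

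## 3 Stability for $p\ge3$

We state the two stability theorems and then the transport inequality from which both follow. For a noisy filtration, $A$ and $A'$ denote the diagrams of $f_X$ and $f_{X'}$.

**Theorem 3.1 (Stability under independent noise).** Consider a noisy filtration of type $(n,\Lambda,\sigma,R)$, and let $d$ be any of $d_p,d_p^r,\mathrm{SW}_p,\mathrm{RW}_p$. There is a constant $C=C(p,\Lambda)$ such that

$$\mathbb E\,d(A,A')^p\le\begin{cases}C\,\sigma^{p-2}R^2,&3\le p<\infty,\\[2pt] C\,n^{1-p/3}(\sigma R^2)^{p/3},&1\le p\le3.\end{cases}$$

**Theorem 3.2 (Two samples from a convex body).** Let $m\ge3$ and $k\ge0$. Fix a probability density on a convex body $U_0\subset\mathbb R^m$ that is bounded above and below by positive constants. Let $A_n,A_n'$ be the degree-$k$ Čech diagrams, or the degree-$k$ Vietoris–Rips diagrams, of two independent $n$-samples. Then, for $n\ge2$,

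$$\mathbb E\,d_3(A_n,A_n')^3\le C\,n^{-1/m}(\log n)^{k+2},$$

where $C$ depends only on $k$, $U_0$ and the bounds on the density.

For comparison, the Čech diagrams of samples from a cube in degree $k<m$ have $d_3(A_n,\emptyset)^3$ of order $n^{1-3/m}$ [DP]. For $m\ge4$, both diagrams thus move infinitely far from the empty diagram while their mutual distance tends to zero.

**Theorem 3.3 (Concentration around the expected diagram).** Let $p\in[3,\infty)$, and consider an admissible family with $\|\max_i\Lambda_i(X_{-i})\|_p\le\Lambda$, where $\Lambda\ge1$. Let $V=V_X$, let $\mu=\mathbb EV$, and let $S$ be the support of $\mu$. Suppose that $r_0>0$ satisfies

$$r_0\,\mu(B(z,r_0))\ge\Lambda\tau\qquad\text{for all }z\in S.$$

Then

$$\mathbb E\,\mathcal W_p(V,\mu)^p\le C_p\,\Lambda\tau\,r_0^{p-3}(1+r_0/\tau)^p(R+r_0)^2 .$$

**Strategy of the proofs.** Suppose that $\Lambda$ and $\tau$ are of order one. Moving one input may displace a large number of points of the diagram. By Lemma 2.4(4), however, the net flux it sends through a disc is bounded. A martingale argument then shows that the total flux through a disc of radius $\rho$ and expected mass $w$ is at most of order $\sqrt{w/\rho}$.

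We choose $\rho$ locally so that $w\approx1/\rho$. At this scale the mass present is enough to carry the flux, and each disc costs $\rho^pw\approx\rho^{p-1}$. For $p=3$ this is the area of the disc, so the costs add up to a constant.

Bounding a matching cost by the energy of a flow is the method of [AST, Pey, Led]. Here the points are dependent, and $\mu$ need have neither a density nor a connected support. In Subsections 3.1 and 3.2, implicit constants depend only on $p$.

### 3.1 Auxiliary lemmas

For bounded measurable maps $v_i:U\to\mathbb R^m$, let $\mathcal F_i$ be generated by $X_1,\dots,X_i$, and set

$$\Phi_i=\int_{[X_i',X_i]}v_i(X_{-i},x_i)\cdot dx_i,\qquad Tv=\sum_{i=1}^n\mathbb E[\Phi_i\mid\mathcal F_i].$$

**Lemma 3.4 (Moments of the flux).** The operator $T$ is linear, and $T(\nabla F)=F(X)-\mathbb EF(X)$ for Lipschitz $F$. Suppose that $|\Phi_i|\le\beta_i(X_{-i})$ almost surely, and let $\beta=\max_i\beta_i$. Then, for $p\ge2$,

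$$\|Tv\|_p\lesssim\Big\|\tau\beta\sum_i|v_i(X)|\Big\|_{p/2}^{1/2}+\|\beta\|_p .$$

*Proof.* Exchanging $X_i$ and $X_i'$ changes the sign of $\Phi_i$. Hence $D_i=\mathbb E[\Phi_i\mid\mathcal F_i]$ are martingale differences. If $v=\nabla F$, then $D_i=\mathbb E[F\mid\mathcal F_i]-\mathbb E[F\mid\mathcal F_{i-1}]$, which proves the first assertion.

Burkholder's inequality [Bur, §21] states that

$$\Big\|\sum_iD_i\Big\|_p\lesssim\Big\|\sum_i\mathbb E[D_i^2\mid\mathcal F_{i-1}]\Big\|_{p/2}^{1/2}+\big\|\max_i|D_i|\big\|_p .$$

Since $|D_i|\le\mathbb E[\beta\mid\mathcal F_i]$, Doob's inequality bounds the last term by a multiple of $\|\beta\|_p$. By (A1), applied conditionally on $X_{-i}$,

$$\mathbb E[D_i^2\mid\mathcal F_{i-1}]\le\mathbb E\big[\beta_i|\Phi_i|\;\big|\;\mathcal F_{i-1}\big]\le\mathbb E\big[\tau\beta|v_i(X)|\;\big|\;\mathcal F_{i-1}\big].$$

It remains to apply, with $q=p/2$, the inequality $\|\sum_i\mathbb E[Z_i\mid\mathcal F_{i-1}]\|_q\le C_q\|\sum_iZ_i\|_q$. It holds for $q\ge1$ and arbitrary nonnegative variables $Z_i$ [Bur, §16]. ∎

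The next lemma is a network version of the inequality in [Pey, Led].

**Lemma 3.5 (From flows to transport).** Let $\alpha_0,\alpha_1$ be finitely supported positive measures on $\mathbb R^2$. Suppose that

$$\alpha_1-\alpha_0=\sum_eJ_e(\delta_{e^+}-\delta_{e^-})$$

for finitely many oriented segments $e=[e^-,e^+]$ and real numbers $J_e$. Let $q_e>0$ satisfy $\sum_eq_e\delta_{e^-}\le\alpha_0$. Then

$$\mathcal W_p(\alpha_0,\alpha_1)^p\le(2p)^p\,\mathcal E,\qquad \mathcal E=\sum_e|e^+-e^-|^p\,\frac{(|J_e|+q_e)^p}{q_e^{p-1}} .$$

*Proof.* Parametrize $e$ by $e(s)=(1-s)e^-+se^+$, and let $u_e$ be the uniform probability measure on it. Set $\nu=\alpha_0+\sum_eq_e(u_e-\delta_{e^-})$, so that $\nu\ge\sum_eq_eu_e$. For $\alpha\in\{\alpha_0,\alpha_1\}$ and smooth $g$,

$$(\alpha-\nu)(g)=\sum_e\int_0^1j_e(s)\,\nabla g(e(s))\cdot(e^+-e^-)\,ds,$$

where $j_e(s)$ equals $-q_e(1-s)$ or $J_e-q_e(1-s)$, respectively.

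Thus $\nu_t=(1-t)\nu+t\alpha$ solves the continuity equation with momentum $\sum_ej_e\,(e^+-e^-)\,u_e$. Since $\nu_t\ge(1-t)\sum_eq_eu_e$, Jensen's inequality shows that its velocity has $L^p(\nu_t)$ norm at most $(1-t)^{1/p-1}\mathcal E^{1/p}$. The distance between the endpoints of a solution is at most the time integral of this norm [AGS, Theorem 8.3.1]. Hence $\mathcal W_p(\nu,\alpha)\le p\,\mathcal E^{1/p}$, and the triangle inequality finishes the proof. ∎

We now choose the local scale, in the manner of the critical radius of [She]. Assume the hypotheses of Theorem 3.3 and $N\ge1$. Put $\kappa=\Lambda\tau$ and

$$\rho(z)=\min\{r>0:\ r\,\mu(B(z,r))\ge\kappa\}.$$

Since $B(z,r)\subseteq B(z',r+|z-z'|)$, the function $\rho$ is $1$-Lipschitz. On $S$ we have $\kappa/N\le\rho\le r_0$. Write $\rho_y=\rho(y)$ and $w_y=\kappa/\rho_y$.

**Lemma 3.6 (An adapted partition of unity).** Let $\varepsilon=1/100$. There are a finite set $Y\subseteq S$, smooth functions $\varphi_y\ge0$ supported in $B_y=B(y,3\varepsilon\rho_y)$, and a map $h:Y\to Y$ with the following properties. Here $y\sim y'$ means that $y\ne y'$ and $B_y\cap B_{y'}\ne\emptyset$.

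1. We have $\sum_y\varphi_y=1$ near $S$, $|\nabla\varphi_y|\lesssim1/\rho_y$, and $\mu(\varphi_y)\le2w_y$.
2. Each $y$ has boundedly many neighbors $y'\sim y$, and they satisfy $\rho_y/2\le\rho_{y'}\le2\rho_y$. Moreover, $\sum_y\rho_y^2\lesssim(R+r_0)^2$.
3. We have $|h(y)-y|\le4\rho_y$. Every $u\in h(Y)$ satisfies $h(u)=u$ and $\sum_{y:\,h(y)=u}w_y\lesssim\mu(\varphi_u)$.

*Proof.* Take $Y\subseteq S$ maximal subject to $|y-y'|\ge\varepsilon\max(\rho_y,\rho_{y'})$ for distinct points. Comparing areas gives the following packing fact: a disc of radius $Cr$ contains $O_C(1)$ points of $Y$ with $\rho_y\ge r$. This fact and the Lipschitz property give the assertions about neighbors. The open discs with centers $y$ and radii $\varepsilon\rho_y/2$ are disjoint, which completes (2).

By maximality and the Lipschitz property, each $z\in S$ satisfies $|z-y|<2\varepsilon\rho_y$ for some $y\in Y$. Choose smooth functions $0\le\psi_y\le1$ that equal $1$ on $B(y,2\varepsilon\rho_y)$, are supported in $B_y$, and satisfy $|\nabla\psi_y|\lesssim1/\rho_y$. Order $Y$ and set $\varphi_y=\psi_y\prod_{y'<y}(1-\psi_{y'})$. By the definition of $\rho$, we have $\mu(B(y,\rho_y/2))<2w_y$. This gives (1).

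Call $u\in Y$ *heavy* if $\mu(\varphi_u)\ge c_0w_u$, where $c_0$ is a small absolute constant. We claim that every $y\in Y$ is within $4\rho_y$ of a heavy point.

Start at $z=y$. As long as $S\cap B(z,\rho(z))$ contains a point at which $\rho<\rho(z)/2$, replace $z$ by that point. The process stops, since $\rho\ge\kappa/N$. At the end we have $\rho(z)\le\rho_y$ and $|z-y|\le2\rho_y$, and

$$\rho(z)/2\le\rho\le2\rho(z)\quad\text{on }E=S\cap B(z,\rho(z)).$$

If $\varphi_u$ does not vanish on $E$, then $\rho(z)/3\le\rho_u\le3\rho(z)$ and $|u-z|\le2\rho(z)$. There are boundedly many such $u$. Their masses $\mu(\varphi_u)$ add up to at least $\mu(E)\ge\kappa/\rho(z)$, so one of them is heavy. This proves the claim.

Let $h(y)$ be a heavy point within $4\rho_y$ of $y$, with $h(y)=y$ when $y$ is heavy. If $h(y)=u$, then $\rho_y\ge\rho_u/5$ by the Lipschitz property. By the packing fact, each dyadic range of $\rho_y$ contains boundedly many such $y$. Summing a geometric series gives $\sum_{h(y)=u}w_y\lesssim w_u\lesssim\mu(\varphi_u)$. ∎

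### 3.2 Proof of Theorem 3.3

We may assume that $N\ge1$.

**▶ Step 1. A flow between neighbors.** For $y\sim y'$, use the Whitney form [Whi] to define

$$\Xi_{yy'}=\varphi_{y'}\nabla\varphi_y-\varphi_y\nabla\varphi_{y'},\qquad J_{yy'}=T\,v[\Xi_{yy'}].$$

Then $J_{yy'}=-J_{y'y}$. On $S$ we have $\sum_{y'\sim y}\Xi_{yy'}=\nabla\varphi_y$, and $V$ is almost surely supported in $S$. Lemmas 2.4(2) and 3.4 therefore give

$$V(\varphi_y)-\mu(\varphi_y)=\sum_{y'\sim y}J_{yy'}. \tag{5}$$

**▶ Step 2. Size of the flow.** Consider the finite number

$$M=\max_{y\in Y}\frac{\|V(\varphi_y)\|_p}{w_y+\Lambda}.$$

On $S\cap B_y$, the function $\varphi_y$ and its neighbors add up to $1$. Hence $\|V(B_y)\|_p\lesssim M(w_y+\Lambda)$.

The field $\Xi_{yy'}$ is supported in $B_y$ and has size $O(1/\rho_y)$. By Lemma 2.4(4), we can take $\beta_i\lesssim\Lambda_i$ in Lemma 3.4. By Lemma 2.4(1), we have $\sum_i|v_i[\Xi_{yy'}]|\lesssim V(B_y)/\rho_y$. The Cauchy–Schwarz inequality and the identity $w_y=\tau\Lambda/\rho_y$ now give

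$$\|J_{yy'}\|_p\lesssim\Big(\frac{\tau\Lambda}{\rho_y}\,\|V(B_y)\|_p\Big)^{1/2}+\Lambda\lesssim(1+\sqrt M)(w_y+\Lambda).$$

Inserting this in (5) and using $\mu(\varphi_y)\le2w_y$, we get $M\lesssim1+\sqrt M$. Thus $M\lesssim1$, and

$$\|J_{yy'}\|_p\lesssim w_y+\Lambda=w_y(1+\rho_y/\tau). \tag{6}$$

**▶ Step 3. Transport.** For a measure $\alpha$ on $S$, put $\alpha^\sharp=\sum_y\alpha(\varphi_y)\delta_{h(y)}$. Moving each piece $\varphi_y\alpha$ to $h(y)$ gives

$$\mathbb E\,\mathcal W_p(V,V^\sharp)^p+\mathcal W_p(\mu,\mu^\sharp)^p\lesssim\sum_y\rho_y^pw_y .$$

Choose one orientation $(y,y')$ for each pair of neighbors. By (5),

$$V^\sharp-\mu^\sharp=\sum_{(y,y')}J_{yy'}\big(\delta_{h(y)}-\delta_{h(y')}\big).$$

The segment $e=[h(y'),h(y)]$ has length $O(\rho_y)$. Give it the mass $q_e=c_1w_{y'}$. For a small absolute constant $c_1$, Lemma 3.6(2)–(3) gives $\sum_eq_e\delta_{e^-}\le\mu^\sharp$. Lemma 3.5 and (6) then yield

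$$\mathbb E\,\mathcal W_p(V^\sharp,\mu^\sharp)^p\lesssim(1+r_0/\tau)^p\sum_y\rho_y^pw_y .$$

Finally, since $p\ge3$,

$$\sum_y\rho_y^pw_y=\kappa\sum_y\rho_y^{p-1}\le\kappa\,r_0^{p-3}\sum_y\rho_y^2\lesssim\kappa\,r_0^{p-3}(R+r_0)^2 .$$

The triangle inequality completes the proof. ∎

### 3.3 Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** Let $F$ be the distribution function of $X_i$. Unimodality gives $F\le\sigma F'$ to the left of the mode and $1-F\le\sigma F'$ to its right. Therefore

$$\mathbb E\int_{[X_i',X_i]}g\,ds=2\int g\,F(1-F)\le2\sigma\,\mathbb E\,g(X_i),$$

so (A1) holds with $\tau=2\sigma$. Condition (A2) is clear. As a function of $x_i$, each cell value has the form $\max(x_i,t_0)$ or $\min(x_i,t_0)$ or is constant, and at most $\Lambda$ of them are nonconstant. Thus (A3) holds with $\Lambda_i=\Lambda$.

By Lemma 2.4(3), for $z\in S$ every $V_x$ has an atom in $B(z,\sqrt2\sigma)$. Hence $\mu(B(z,2\sigma))\ge1$, and we can take $r_0=2\Lambda\sigma$. For $p\ge3$, Theorem 3.3 and the triangle inequality give

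$$\mathbb E\,\mathcal W_p(V_X,V_{X'})^p\le C(p,\Lambda)\,\sigma^{p-2}R^2 .$$

For $p\le3$, Hölder's inequality gives $\mathbb E\,\mathcal W_p^p\le N^{1-p/3}(\mathbb E\,\mathcal W_3^3)^{p/3}$, and $N\le\Lambda n$. We conclude by (4) and (1). ∎

**Proof of Theorem 3.2.** Constants may now depend on $k$, $U_0$ and the density bounds, and we may assume that $n$ is large. A simplex enters at the radius of its smallest enclosing ball (Čech) or at half its diameter (Vietoris–Rips).

Put $r=C_0(\log n/n)^{1/m}$. By convexity, a small ball of radius $s$ centered in $U_0$ has probability at least a constant times $s^m$. For large $C_0$, a union bound shows that the following event has probability at least $1-n^{-k-2}$: every point of $U_0$ is within $r/20$ of each of the two samples. A diagram has at most $n^{k+1}$ points, so the complementary event contributes $O(1/n)$.

**▶ Step 1. On this event, all points of the diagrams lie in $[0,r]^2$.** It suffices to show that the complexes at all levels $t\ge r$ are contractible.

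In the Čech case, the union of the balls contains $U_0$. It retracts onto $U_0$ along the segments to the nearest points of $U_0$, and the nerve theorem applies.

In the Vietoris–Rips case we use edge collapses, as in [BP]. Add the edges one at a time in order of length, and consider an edge of length $\ell\ge r$. The common neighbors of its ends are within $\sqrt3\,\ell/2$ of its midpoint. A sample point within $\ell/20$ of the midpoint is at distance less than $\ell$ from all of them and from both ends. The link of the new edge is therefore a cone, and adding the edge preserves the homotopy type. The last complex is a simplex, which proves the claim.

**▶ Step 2. The truncated filtration is admissible.** Let $K$ be the $(k+1)$-skeleton of the simplex on $n$ vertices, and let $f_x(c)$ be the minimum of $r$ and the entrance time of $c$. On the event above, this truncation does not change the diagrams. Condition (A2) holds.

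For $t\ge1/2$, the conditional density of $(1-t)X_i'+tX_i$ given $X_i'$ is supported in $U_0$ and is at most $2^m$ times the upper bound of the sampling density. The case $t\le1/2$ is symmetric. With the lower bound on the density, this gives (A1) with a constant $\tau$.

The entrance time is convex in $x_i$. Along a segment it therefore takes each value other than its minimum at most twice. Suppose that a simplex containing $i$ enters before $r$ somewhere on the segment. Then its other vertices all lie in one of $O(1/r)$ fixed balls of radius $3r$ along the segment. Thus (A3) holds with

$$\Lambda_i=Cr^{-1}(1+H_i)^{k+1},$$

where $H_i$ is the largest number of points $x_j$, $j\ne i$, in a ball of radius $3r$.

Every such ball meeting $U_0$ lies in one of $O(n)$ fixed balls of radius $4r$. Their counts are binomial with mean $O(\log n)$, so Chernoff's bound gives $\|\max_iH_i\|_{3(k+1)}\lesssim\log n$. We can therefore take $\Lambda=C'r^{-1}(\log n)^{k+1}$.

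**▶ Step 3. Conclusion.** Take $R=r$ and $r_0=2r$. For $z\in S$,

$$\mu(B(z,r_0))=N=\binom{n-1}{k+1}\ge n-1 .$$

Since $m\ge3$, we have $r_0N\ge\Lambda\tau$ for large $n$. Theorem 3.3 gives $\mathbb E\,\mathcal W_3(V,\mu)^3\lesssim\Lambda r^2\lesssim r(\log n)^{k+1}$, and (4) finishes the proof. ∎

**Remark 3.7 (Gaussian noise).** Suppose that the noise in Definition 2.2 is instead Gaussian with standard deviation $s$, and let $0<\gamma<1$. With probability at least $1-\gamma$, all $2n$ errors have size at most $s\sqrt{2\log(4n/\gamma)}$. Conditioning on this event preserves independence and unimodality. For a bounded signal and a lower-star filtration, Theorem 3.1 thus applies conditionally with $\sigma=2s\sqrt{2\log(4n/\gamma)}$. For $p\ge3$, the resulting bound depends on $n$ only through a power of its logarithm.

## 4 Failure of stability for $p<3$

We now show that both the threshold and the rate in Theorem 3.1 are sharp. In the two theorems below, the inputs are a deterministic signal plus independent noise that is uniform on $[0,1]$. The coefficient field is arbitrary, and $C$ is an absolute constant.

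**Theorem 4.1 (The rate $n^{1-p/3}$ is attained).** For every large $n$, there is a noisy filtration of type $(n,1,1,7)$ whose degree-$1$ diagrams satisfy

$$\mathbb E\,d(A,A')^p\ge C^{-1}n^{1-p/3}$$

for all $p\in[1,3]$ and $d\in\{d_p,d_p^r,\mathrm{SW}_p\}$.

**Theorem 4.2 (Time series).** For arbitrarily large $n$, there is a lower-star noisy filtration of type $(n,3,1,10)$ on a path whose degree-$0$ diagrams satisfy

$$\mathbb E\,d_p(A,A')^p\ge C^{-1}n^{(3-p)/6}\qquad\text{for all }p\in[1,3].$$

**Strategy of the proofs.** A generic boundary matrix pairs the $j$-th latest birth with the $j$-th earliest death. With $L$ births and $L$ deaths, the diagram then lies near a segment, and its points move together by about $L^{-1/2}$. For Theorem 4.1 we place $\sqrt L$ such segments side by side. For Theorem 4.2 we build many pairs of small clusters and use the binomial fluctuations of their sizes.

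### 4.1 Blocks

Fix $a\in[1/2,1]$ and $D\in[5,6]$. A *block* consists of $L$ loops at a base vertex and $L$ discs. The discs are attached so that the boundary matrix is a prescribed $0$–$1$ matrix. Every cell has its own input, uniform on $[0,1]$ for the vertex, on $[1,2]$ for a loop, and on $[D,D+a]$ for a disc.

A wedge of blocks at a common base vertex is a noisy filtration with $\Lambda=\sigma=1$ and $R=7$. Its degree-$1$ diagram is the union of the diagrams of the blocks.

Write the sorted values in a block as

$$b_j=2-\xi_{(j)},\qquad d_j=D+a\,\zeta_{(j)},$$

where $\xi_{(j)}$ and $\zeta_{(j)}$ are the order statistics of two independent uniform $L$-samples of $[0,1]$. The *ideal diagram* of the block is $A^\circ=\{(b_j,d_j):1\le j\le L\}$.

**Lemma 4.3 (Approximation by the ideal diagram).** The boundary matrix can be chosen so that the diagram $A$ of the block satisfies $\mathbb E\,d_1(A,A^\circ)\le5$.

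*Proof.* Choose the entries to be independent fair bits, independent of the inputs. Sorting the rows and columns as above preserves their law. Let $g_j$ be $j$ minus the rank of the leading $j\times j$ submatrix.

Over any field, a subspace of dimension $l$ contains at most $2^l$ vectors with entries in $\{0,1\}$, because some $l$ coordinates determine its elements. Revealing the columns one at a time gives $\mathbb Eg_j\le\sum_{l=0}^{j-1}2^{l-j}<1$.

Index the persistence pairs by row and column, as $(u,v)$. By (3), at most $g_j$ pairs have $u\le j<v$, and at most $g_j$ have $v\le j<u$. Match each point $(b_u,d_v)$ with $(b_u,d_u)$, and send the remaining $g_L$ ideal points to the diagonal. The cost is at most

$$2\sum_{j<L}g_j(d_{j+1}-d_j)+3g_L,$$

whose expectation is at most $5$. Some fixed matrix does at least as well as this average. ∎

**Lemma 4.4 (Collective fluctuations).** Let $L$ be large, $\alpha\in[0,1]$ and $u\in[1/3,2/3]$, and let $s$ satisfy $|s-\alpha u|\le L^{-1/2}$. Set

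$$Z=\#\{j:(1+\alpha)\zeta_{(j)}-\xi_{(j)}\le s\},$$

and let $Z'$ be an independent copy. Then, with an absolute implicit constant,

$$\mathbb E|Z-Z'|\gtrsim\min(L,\sqrt L/\alpha).$$

*Proof.* Fix a continuous $\psi:[0,1]\to[0,1]$ that vanishes at the endpoints and equals $1$ on $[1/10,9/10]$. Let $E_\pm$ be the event that, for all $j$,

$$|\sqrt L(\xi_{(j)}-j/L)|<1,\qquad|\sqrt L(\zeta_{(j)}-j/L)\mp10\psi(j/L)|<1 .$$

The uniform quantile process converges in law, in the supremum norm, to a Brownian bridge [ShW, Ch. 3]. The support of the bridge contains every continuous function vanishing at the endpoints. Hence the probabilities of $E_\pm$ are bounded below for large $L$.

Write $(1+\alpha)\zeta_{(j)}-\xi_{(j)}=\alpha j/L+e_j/\sqrt L$. On $E_\pm$ we have $\pm e_j\ge10\psi(j/L)-3$. We compare an arbitrary outcome in $E_-$ with an arbitrary outcome in $E_+$.

Call $j$ *good* if $j/L\in[1/10,9/10]$ and $\alpha|j/L-u|<6/\sqrt L$. A good index is counted in the first outcome and not in the second. There are at least a constant times $\min(L,\sqrt L/\alpha)$ good indices.

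An index counted only in the second outcome must satisfy $j/L\notin[1/10,9/10]$ and $\alpha|j/L-u|\le4/\sqrt L$. If such an index exists, then $\alpha<18/\sqrt L$. In that case there are at least $17L/30-1$ good indices, and at most $L/5+2$ indices are counted only in the second outcome.

In either case, the two counts differ by at least a constant times $\min(L,\sqrt L/\alpha)$. ∎

We combine blocks by the following inequality. For independent symmetric variables $Y_l$, Khintchine's and Minkowski's inequalities give

$$\mathbb E\Big|\sum_lY_l\Big|\gtrsim\mathbb E\Big(\sum_lY_l^2\Big)^{1/2}\ge\Big(\sum_l(\mathbb E|Y_l|)^2\Big)^{1/2}. \tag{7}$$

### 4.2 Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** Let $Q$ be the largest integer with $2Q^3+1\le n$. Take a wedge of $Q$ blocks as in Lemma 4.3, with

$$L=Q^2,\qquad a=1,\qquad D_l=5+l/Q\quad(0\le l<Q).$$

Add isolated vertices until there are $n$ inputs. Let $A^\circ$ and $A'^\circ$ be the unions of the ideal diagrams in the two observations, and put

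$$G(s)=(A^\circ-A'^\circ)(\{b+d\le s\}).$$

This is a sum of independent symmetric variables, one for each block. In block $l$ we have $b_j+d_j=2+D_l+\zeta_{(j)}-\xi_{(j)}$. Every $s\in[7,8]$ is within $1/Q$ of some $2+D_l$. Lemma 4.4 with $\alpha=0$, together with (7), gives $\mathbb E|G(s)|\gtrsim Q^2$ on $[7,8]$.

For $\theta\in[0,1/10]$ and $t\ge3$, the half-plane $H_{\theta,t}$ contains both ideal diagrams, which have the same cardinality. The integrand of (2) is then $|G(2t/(\cos\theta+\sin\theta))|$. Hence $\mathbb E\,\mathrm{SW}_1(A^\circ,A'^\circ)\gtrsim Q^2$.

By Lemma 4.3, (1) and the triangle inequality, passing to the true diagrams changes this expectation by $O(Q)$. Thus $\mathbb E\,\mathrm{SW}_1(A,A')\gtrsim n^{2/3}$.

Hölder's inequality gives $\mathrm{SW}_1\le(2n)^{1-1/p}\,\mathrm{SW}_p$. Therefore $\mathbb E\,\mathrm{SW}_p^p\gtrsim n^{1-p}n^{2p/3}=n^{1-p/3}$. The bounds for $d_p$ and $d_p^r$ follow from (1). ∎

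**Proof of Theorem 4.2.** Let $Q$ be large and $\eta=1/Q$. Take a grid of sites $(b_0,d_0)$ with spacing $3\eta$ in $[2,3]\times[8,9]$. For each site, form $Q^2$ copies of the following path, listed from left to right.

| part | number of vertices | values uniform on |
|---|---|---|
| low vertex | $1$ | $[0,1]$ |
| left wall | $Q^2$ | $[d_0+\eta-1,\ d_0+\eta]$ |
| valley | $Q^2$ | $[b_0,\ b_0+1]$ |
| right wall | $Q^2$ | $[d_0-1,\ d_0]$ |
| gate | $1$ | $[d_0-\frac12,\ d_0+\frac12]$ |

Concatenate all these paths and append one more low vertex. Then $n\asymp Q^6$.

The minimum of each valley creates a *principal* point of the diagram. This component dies when it meets a low vertex. Its death time is thus $\min(m_1,\max(m_2,g))$, where $m_1,m_2$ are the maxima of the left and right walls and $g$ is the value of the gate. Every other point has birth at most $1$, birth at least $7$, or death at most $4$.

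Consider the event that, in both observations, all valley minima and wall maxima are within $\eta/10$ of their extreme possible values. It has probability $1-O(Q^4e^{-Q/10})$ and is independent of the gates. On this event, a principal point dies by $d_0$ exactly when $g\le d_0$, and by $d_0+\eta/2$ exactly when $g\le d_0+\eta/2$.

At a given site, let $Z$ count the gates with $g\le d_0$ in the first observation. Let $Z'$ count those with $g\le d_0+\eta/2$ in the second. A point counted by $Z$ can be matched at cost at most $\eta/2$ only to a point counted by $Z'$ at the same site. Hence, on the event above,

$$d_p(A,A')^p\ge(\eta/2)^p\sum_{\text{sites}}(Z-Z')_+ .$$

The variables $Z$ and $Z'$ are independent binomials with parameters $(Q^2,\frac12)$ and $(Q^2,\frac12+\frac1{2Q})$. The central limit theorem gives $\mathbb E(Z-Z')_+\gtrsim Q$. There are order $Q^2$ sites, so $\mathbb E\,d_p^p\gtrsim Q^{3-p}$. ∎

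**Remark 4.5 (The other parameters).** The factor $\sigma^{p-2}R^2$ is also sharp for $d_p$. For $\sigma\le R/100$, take a grid of spacing $10\sigma$ in $[R/8,R/4]\times[R/2,3R/4]$. For each node use one loop and one disc, with uniform noise of width $\sigma$. Each of the order $(R/\sigma)^2$ nodes contributes order $\sigma^p$ to $\mathbb E\,d_p^p$.

Unimodality cannot simply be dropped. Take one block with the identity matrix and with disc values uniform on $[5,5.1]\cup[5.9,6]$. The number of deaths in the first interval fluctuates by order $\sqrt n$. Hence $\mathbb E\,d_p^p\ge c_p\sqrt n$ for every finite $p$.

## 5 The reflected distance $\mathrm{RW}_1$

The lower bound for $\mathrm{SW}_1$ came entirely from the projections onto the diagonal. These give positive weight to the single coordinate $b+d$. Reflection singles out no direction, and averaging over directions then produces further cancellation.

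**Theorem 5.1 (Exact order of the noise in $\mathrm{RW}_1$).** There is an absolute constant $C$ such that the following hold.

1. Every noisy filtration of type $(n,\Lambda,\sigma,R)$ with $n\ge2$ satisfies
$$\mathbb E\,\mathrm{RW}_1(A,A')\le C\Lambda\sqrt{\sigma R\,n\log n}.$$
2. For every large $n$, some noisy filtration of type $(n,1,1,7)$ satisfies, in degree $1$,
$$\mathbb E\,\mathrm{RW}_1(A,A')\ge C^{-1}\sqrt{n\log n}.$$

*Proof.* **Item (1).** Let $G_x(\theta,t)=V_x(H_{\theta,t})$. Diagonal points cancel in the reflected form of (2), so we may use verbose diagrams there. We have $\pi_\theta\circ r_\Delta=\pi_{\pi/2-\theta}$. Since $V_X$ and $V_{X'}$ have equal mass, $\int|G_X-G_{X'}|\,dt$ is $\pi$-periodic in $\theta$. Therefore

$$\mathrm{RW}_1(A,A')\le\frac2\pi\iint|G_X-G_{X'}|\,dt\,d\theta .$$

Put $\eta=\sigma/n$. Choose a smooth function $\chi$ with $0\le\chi'\le1/\eta$ that equals $0$ below $-\eta$ and $1$ above $\eta$. Set $\tilde G_x(\theta,t)=V_x(\chi(t-\pi_\theta))$. Then

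$$\int|G_x-\tilde G_x|\,dt\le2N\eta\le2\Lambda\sigma,$$

and $\tilde G_x$ does not depend on $x$ when $|t|>3R$.

Let $\gamma_i=\int_{[X_i',X_i]}\omega_i\,ds$ be the measure traced by the points of the diagram while the $i$-th input is resampled. At most $\Lambda$ cell values move, each monotonically and by at most $\sigma$. Hence

$$\gamma_i(\mathbb R^2)\le\Lambda\sigma,\qquad\gamma_i(B(z,s))\le2\Lambda s. \tag{8}$$

By Lemma 2.4, this resampling changes $\tilde G(\theta,t)$ by at most $\gamma_i(\Sigma_{\theta,t})/\eta$, where $\Sigma_{\theta,t}$ is the strip $\{|\pi_\theta-t|\le\eta\}$.

We use the classical energy estimate for projections, as in [Kau]. The parameters $(\theta,t)$ for which $\Sigma_{\theta,t}$ contains two given points $z,z'$ have measure $O(\eta^2/(\eta+|z-z'|))$. Summing (8) over dyadic distances between $\eta$ and $\sigma$, and using the total mass beyond $\sigma$, we get

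$$\iint\frac{\gamma_i(\Sigma_{\theta,t})^2}{\eta^2}\,dt\,d\theta\lesssim\iint\frac{d\gamma_i(z)\,d\gamma_i(z')}{\eta+|z-z'|}\lesssim\Lambda^2\sigma\log n .$$

The Efron–Stein inequality now gives $\mathbb E\iint(\tilde G_X-\tilde G_{X'})^2\,dt\,d\theta\lesssim\Lambda^2\sigma\,n\log n$. The Cauchy–Schwarz inequality on $\{|t|\le3R\}$ proves (1).

**Item (2).** Take $L=Q^2$ and one block for each $(a,D)\in Q^{-1}\mathbb Z^2\cap([1/2,1]\times[5,6])$. Choose $Q\asymp n^{1/4}$ so that there are at most $n$ inputs, and add isolated vertices as before.

Fix $\lambda\in[1/2,2/3]$ and $t\in[11/2,6]$, and let

$$H=\{(b,d):d+\lambda b\le t+2\lambda\}.$$

All reflected ideal points lie in $H$, because $2+7\lambda<11/2+2\lambda$. They therefore cancel in (2), and the integrand for the ideal diagrams is $|(A^\circ-A'^\circ)(H)|$.

In the block $(a,D)$, put $\beta=a-\lambda$. The $j$-th ideal point lies in $H$ exactly when

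$$(1+\beta/\lambda)\,\zeta_{(j)}-\xi_{(j)}\le(t-D)/\lambda .$$

Suppose that $\beta\in[6/Q,1/3]$ and $t-D\in[\beta/3,2\beta/3]$. Lemma 4.4, with $\alpha=\beta/\lambda$ and $u=(t-D)/\beta$, shows that the contribution of this block has expected absolute value at least a constant times $Q/\beta$.

For each such $a$, at least $Q\beta/6$ values of $D$ qualify. By (7),

$$\mathbb E|(A^\circ-A'^\circ)(H)|\gtrsim\Big(\sum_{a:\ 6/Q\le\beta\le1/3}\frac{Q^3}{\beta}\Big)^{1/2}\gtrsim Q^2\sqrt{\log Q}.$$

These half-planes form a fixed set of positive measure in the integral (2). Passing to the true diagrams costs $O(Q^2)$, by Lemma 4.3 and (1). Hence $\mathbb E\,\mathrm{RW}_1(A,A')\gtrsim Q^2\sqrt{\log Q}\asymp\sqrt{n\log n}$. ∎

## 6 Concluding remarks

For noisy filtrations with fixed $\Lambda\ge1$, $\sigma=1$ and fixed $R\ge7$, the worst case of $\mathbb E\,d(A,A')^p$ is as follows.

| distance | range of $p$ | worst case |
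|---|---|---|
| $d_p,\ d_p^r,\ \mathrm{SW}_p$ | $1\le p\le3$ | $\Theta(n^{1-p/3})$ |
| $d_p,\ d_p^r,\ \mathrm{SW}_p,\ \mathrm{RW}_p$ | $3\le p<\infty$ | $O(1)$ |
| $\mathrm{RW}_1$ | $p=1$ | $\Theta(\sqrt{n\log n})$ |

The order $1$, which yields the positive definite kernels of [CCO, UP], is thus far from the orders that are stable uniformly in $n$. At order $1$, reflection is better than projection in the worst case. The benchmark data of [UP] are orbits and not independent samples, so our theorems do not apply to them directly.

Two questions are left open. The first is the critical order of $\mathrm{RW}_p$. Theorem 5.1(2) and Hölder's inequality show that $\mathbb E\,\mathrm{RW}_p^p$ can be unbounded for $p\le2$, while Theorem 3.1 bounds it for $p\ge3$. The second is the least order for which the diagrams of two point samples approach each other. We do not claim that the order $3$ or the rate in Theorem 3.2 is optimal for that problem.
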